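# High-dimensional additive bandits on general action sets: minimax regrets and the loss of half a derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose mean reward takes values in $[0,1]$ and is a sum of at most $s$ univariate $\beta$-Hölder functions on a known action set in $[0,1]^d$. On the full cube, the regret after $T$ rounds is known to have the univariate exponent $(\beta+1)/(2\beta+1)$. We show that general action sets are polynomially harder when $d$ is a power of $T$.

For $\beta\ge1$, $s=d$ and $d\ge T^{1/(4\beta\lfloor\beta\rfloor-1)}$, the worst minimax regret over action sets of polynomial size is $\min\{T,(dT)^{(2\beta+1)/(4\beta)}\}$, up to logarithmic factors. This is the univariate exponent for smoothness $\beta-1/2$.

A polynomial loss remains when $s$ is a sufficiently large constant. For Lipschitz components and $T^{1/5}\le d\le T^{2/3}$, the worst minimax regret lies between $d^{3/7}T^{5/7-\delta}$ and $\tilde O(d^{1/2}T^{3/4})$ once $s\ge s_0(\delta)$. Over convex action sets it is $\tilde\Theta(d^{1/3}T^{2/3})$. For $\beta\ge3$ and a range of $d$, the loss occurs even on convex polytopes.

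*Key words and phrases.* Action set, additive model, bandits, minimax lower bound, misspecification, regret, sparsity.

## 1. Introduction

In a continuum-armed bandit, a decision maker repeatedly chooses a point and observes a noisy value of an unknown function there. For a $\beta$-Hölder function of $d$ variables, the optimal regret has exponent $(\beta+d)/(2\beta+d)$ (Kleinberg (2004), Liu, Wang and Singh (2021)). Additive models are the classical remedy for this dependence on $d$ in regression (Stone (1985)).

Cai and Pu (2022) showed that the remedy also works for bandits on the cube. With $s$ nonzero components, and $s$ below a power of $T$, the minimax regret is $\tilde\Theta(sT^{(\beta+1)/(2\beta+1)})$ for every $d$. Their algorithm optimizes each coordinate separately. This is not possible when actions are items in a catalogue or must satisfy a joint constraint, and they left open how the regret depends on the action set. We address this question in high dimensions.

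### 1.1. Additive bandits on a general action set

A set $\mathcal X\subset[0,1]^d$ is known to the decision maker. In round $t$, an arm $X_t\in\mathcal X$ is chosen on the basis of the past, and $Y_t=f(X_t)+\xi_t$ is observed. The mean reward and the regret of an algorithm $\mathcal A$ are
$$f(x)=f_0+\sum_{j=1}^d f_j(x^{(j)}),\qquad R_T(\mathcal A;f)=\mathbb E\sum_{t=1}^T\Big[\sup_{\mathcal X}f-f(X_t)\Big].$$

A count of parameters suggests what the regret should be. Piecewise polynomials on $K$ intervals per coordinate give a linear model of dimension about $dK$, with approximation error about $sK^{-\beta}$. Suppose that there are effectively polynomially many arms. Balancing $\sqrt{dKT}$ against $TsK^{-\beta}$ then gives
$$(dT)^{\frac{\beta+1}{2\beta+1}}\quad\text{for }s=d,\qquad\qquad d^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\quad\text{for bounded }s.\tag{1}$$
The second expression interpolates between the univariate rate and the rate $\sqrt{dT}$ of sparse linear bandits. We show that both predictions fail by powers of $T$.

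### 1.2. Main results and our contribution

The first result is a sharp rate. Let $\beta\ge1$, $s=d$ and $d\ge T^{1/(4\beta\lfloor\beta\rfloor-1)}$. The worst minimax regret over action sets of polynomial size is
$$\tilde\Theta\Big(\min\big\{T,\ (dT)^{\frac{2\beta+1}{4\beta}}\big\}\Big).$$
This is the first prediction in (1) with $\beta$ replaced by $\beta-1/2$. For Lipschitz components, learning becomes possible at about $d^3$ rounds, whereas (1) predicts $d^2$.

The second result is that sparsity does not repair the prediction. For every $\beta>0$ and $d=T^\kappa$ with $0<\kappa<1$, a sufficiently large constant $s$ already produces a polynomial excess over (1). For $s\ge s_0(\beta,\delta)$, the regret can remain of order $T^{1-\delta}$ until $T=d^{1+1/\lceil2\beta\rceil}$. Thus the cost of finding a bounded number of relevant coordinates can be superlinear in $d$.

The third result concerns convexity. For $\beta\le1$, bounded $s$ and $d\le T$, the prediction (1) is the worst-case rate over convex sets, up to logarithmic factors. For $\beta\ge3$ and a range of $d$, it fails on polytopes.

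The table summarizes the case $\beta=1$ and $T^{1/5}\le d\le T^{2/3}$, with a constant $s\ge s_0(\delta)$. Logarithmic factors are omitted.

| Action sets | Worst minimax regret |
|---|---|
| The cube (Cai and Pu (2022)) | $T^{2/3}$ |
| Convex sets | $d^{1/3}T^{2/3}$ |
| All sets | between $d^{3/7}T^{5/7-\delta}$ and $d^{1/2}T^{3/4}$ |

We do not close the gap in the last row.

### 1.3. Related literature

Sparse linear bandits on general action sets have regret $\tilde\Theta(\sqrt{sdT})$ (Abbasi-Yadkori, Pál and Szepesvári (2012), Lattimore and Szepesvári (2020)). Hao, Lattimore and Wang (2020) study well-conditioned action sets. Flynn, Olkhovskaya and Rognon-Vael (2025) treat sparse combinations of infinitely many known features.

The closest line of work concerns misspecified linear bandits. Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) show that the approximation error of an $n$-dimensional model can be amplified by about $\sqrt n$. Dong and Yang (2023) consider sparse parameters, and Maran and Szepesvári (2026) give sharper guarantees for misspecified kernel models. The lower bounds in this literature choose the features and the approximation error freely. Here the features are functions of single coordinates, and the error must itself be additive and Hölder at every scale. Our main contribution is to produce polynomial amplification under these constraints.

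The constructions borrow three ideas: nearly orthogonal vectors from codes with few agreements (DeVore (2007)), tensor products to spread a vector over many coordinates (Indyk and Szarek (2010)), and the lines of a finite plane as used by Dillon (1974).

The upper bounds use known methods. The algorithm is the elimination procedure of Li and Scarlett (2022); see also Valko et al. (2013), and Kandasamy, Schneider and Póczos (2015) for additive kernels. Smoothing by random perturbation of the arm goes back at least to Flaxman, Kalai and McMahan (2005).

### 1.4. Notation and definitions

Write $[n]=\{1,\dots,n\}$, and let $w(\beta)$ be the largest integer strictly below $\beta$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dT)$. Constants $c,C>0$ may change from line to line. They depend only on $\beta$, $L$ and parameters declared fixed. All theorems concern $T$ larger than such a constant.

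**Definition 1.** The class $\mathcal H(\beta,L)$ consists of the functions $g:[0,1]\to\mathbb R$ whose derivatives of orders $0,\dots,w(\beta)$ are bounded by $L$ and which satisfy
$$|g^{(w(\beta))}(u)-g^{(w(\beta))}(v)|\le L|u-v|^{\beta-w(\beta)}.$$

### 1.5. Organization

Section 2 establishes the sharp rate. Section 3 treats bounded sparsity, and Section 4 treats convex action sets. Section 5 discusses what remains open, and Section 6 contains all proofs.

## 2. Minimax optimal rates for the regret

We work under the following assumptions.

**Assumption 1.** The term $f_0$ is a constant, every $f_j$ belongs to $\mathcal H(\beta,L)$, and at most $s$ of $f_1,\dots,f_d$ are nonzero.

**Assumption 2.** We have $0\le f\le1$ on $\mathcal X$, and the $\xi_t$ are independent standard normal variables.

Let $\mathcal R(\mathcal X,s)=\inf_{\mathcal A}\sup_fR_T(\mathcal A;f)$, with the supremum over all such $f$. The algorithm may use $\beta$, $L$, $s$ and $T$.

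### 2.1. Minimax lower bound

**Theorem 1.** *Let $\beta\ge1$ and $d\ge T^{1/(4\beta\lfloor\beta\rfloor-1)}$. There is a set $\mathcal X\subset[0,1]^d$ with at most $T$ points such that*
$$\mathcal R(\mathcal X,d)\ge c(\log T)^{-C}\min\Big\{T,\ (dT)^{\frac{2\beta+1}{4\beta}}\Big\}.$$

The condition on $d$ reads $d\ge T^{1/3}$ for $\beta=1$, $d\ge T^{1/15}$ for $\beta=2$, and $d\ge T^{1/35}$ for $\beta=3$.

### 2.2. Algorithm

The input is a finite set of arms $\mathcal Z$ and a feature map $\psi:\mathcal Z\to\mathbb R^N$.

**Algorithm 1.** Initially all arms are active. For $n=1,2,4,\dots$, run the following epoch, stopping after $T$ pulls in total.

1. *Pulling step.* Set $A=I$. Repeat $n$ times: pull an active arm $x$ that maximizes $\psi(x)^\top A^{-1}\psi(x)$, and add $\psi(x)\psi(x)^\top$ to $A$.
2. *Fitting step.* Using this epoch only, put $\hat\mu(x)=\psi(x)^\top A^{-1}\sum_t\psi(X_t)Y_t$. Let $\sigma^2$ be the maximum of $\psi(x)^\top A^{-1}\psi(x)$ over active arms.
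3. *Eliminating step.* Put $\Delta=T^{-1/2}+\sigma\{2+\sqrt{8\log(2|\mathcal Z|T^2)}\}$. Remove each arm whose estimate is more than $2\Delta$ below the largest active estimate.

**Proposition 1.** *Suppose that the arms have means $\mu(x)\in[0,1]$ and independent sub-Gaussian noise with variance proxy $4$. Suppose that $|\mu(x)-\langle\theta,\psi(x)\rangle|\le T^{-1/2}$ on $\mathcal Z$ for some $\theta$ with $\|\theta\|\le1$. Let $\Gamma\ge1$ bound $\log\det(I+\sum_{t\le T}\psi(x_t)\psi(x_t)^\top)$ over all sequences of arms. Then Algorithm 1 has regret at most $C\sqrt{\Gamma T\log(|\mathcal Z|T)}$.*

### 2.3. Minimax upper bound

We apply the algorithm with piecewise polynomial features at all dyadic scales.

**Theorem 2.** *Let $\beta>1/2$ and $1\le s\le d$. For every $\mathcal X\subset[0,1]^d$,*
$$\mathcal R(\mathcal X,s)\le C\,d^{1/2}s^{\frac1{4\beta}}T^{\frac{2\beta+1}{4\beta}}\sqrt{\log(dT)\,\min\{\log(|\mathcal X|T),\ s\log(dT)\}}.$$

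The regret never exceeds $T$. Hence, under the conditions of Theorem 1 and for any fixed $b\ge1$,
$$\sup_{|\mathcal X|\le T^b}\mathcal R(\mathcal X,d)=\tilde\Theta\Big(\min\big\{T,(dT)^{\frac{2\beta+1}{4\beta}}\big\}\Big).$$

The algorithm in effect replaces each Hölder ball by a Sobolev ball containing it. On an interval this relaxation wastes half a derivative. Theorem 1 shows that, in its range, no algorithm can recover that half derivative on all action sets.

## 3. Minimax regret under bounded sparsity

For $0\le\gamma\le1$, define
$$r_\gamma=T^{1/2}\big(d^{2\beta}T\big)^{\frac1{4\beta+2\gamma}}.$$
Then $r_1$ is the prediction (1) for bounded $s$. For $\beta>1/2$ and bounded $s$, Theorem 2 gives $\tilde O(r_0)$ on every action set, finite or not.

**Theorem 3.** *Fix $\beta>0$ and $\delta>0$. There is a constant $s_0=s_0(\beta,\delta)$ such that, in each case below, some $\mathcal X\subset[0,1]^d$ with at most $T$ points satisfies the stated bound.*

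*(i) If $1\le d\le T$, then*
$$\mathcal R(\mathcal X,s_0)\ge cT^{-\delta}\,r_1\cdot\min\big\{d,(T/d)^{\frac1{2\beta+1}}\big\}^{\frac{\min(\beta,1/2)}{2\beta+1}}.$$

*(ii) If $q=\lfloor2\beta\rfloor\ge1$ and $T^{1/(2\beta q+1)}\le d\le T^{q/(2\beta+1)}$, then*
$$\mathcal R(\mathcal X,s_0)\ge cT^{-\delta}r_\gamma,\qquad \gamma=\frac1{q+1}.$$

*(iii) If $T\le d^{1+1/\lceil2\beta\rceil}$, then $\mathcal R(\mathcal X,s_0)\ge cT^{1-\delta}$.*

Part (i) refutes the prediction for every smoothness. In the range of part (ii), the true rate lies between $r_{1/(q+1)}$ and $r_0$, up to small factors, so it is close to the upper bound for smooth components. Part (iii) may be compared with Theorem 2, under which the average regret becomes small once $T$ exceeds $d^{1+1/(2\beta-1)}$ by logarithmic factors.

## 4. Minimax regret on convex action sets

On a convex set, an arm can be moved slightly toward a fixed center. A random move of this kind smooths all components at once and preserves additivity. For $\beta\le1$, it costs about as much as the approximation error.

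**Theorem 4.** *Fix $0<\beta\le1$ and $s\ge1$. For $d\le T$,*
$$c\,r_1\le\sup_{\mathcal X\text{ convex}}\mathcal R(\mathcal X,s)\le C\,r_1(\log T)^C.$$

For smoother components, a move of length $h$ can still cost order $h$, which is much more than $h^\beta$. Convexity can then fail to help.

**Theorem 5.** *In the setting of Theorem 3(ii), suppose also that $(r_\gamma^2/T)^5\le d^2T^{1-\delta}$. Then, for a larger constant $s_0(\beta,\delta)$, some convex polytope $\mathcal X\subset[0,1]^d$ satisfies $\mathcal R(\mathcal X,s_0)\ge cT^{-\delta}r_\gamma$.*

At $d=T^{1/(2\beta q+1)}$, the additional condition holds for small $\delta$ whenever $q(2\beta-5)>2$. The theorem therefore covers an interval of exponents for every $\beta\ge3$. For $\beta=3$, it covers $d=T^\kappa$ with $1/37\le\kappa<2/31$.

## 5. Discussion

The univariate exponent of high-dimensional additive bandits depends on the geometry of the action set as well as on additivity. The hard sets constructed here allow many small errors in different coordinates to be arranged so that they cancel at every arm but one.

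Three limitations should be noted. The exact exponent under bounded sparsity is not determined. For convex sets, $1<\beta<3$ is not settled. Finally, all results are worst-case over action sets, and the lower bounds give no polynomial loss when $d$ is bounded.

## 6. Proofs

### 6.1. A reduction for the lower bounds

We begin with a variant of the usual many-armed lower bound.

**Lemma 1.** *Let $m\ge8$, $A\ge1$ and $0<\varepsilon\le\frac14\sqrt{m/T}$. Partition $\mathcal X$ into $\mathcal X_0,\dots,\mathcal X_m$, where $\mathcal X_0$ may be empty. Let $F_0,\dots,F_m$ be mean rewards such that, for every $a\in[m]$:*

- *on $\mathcal X_a$, we have $|F_a-F_0|\le\varepsilon$;*
- *on $\mathcal X_b$ with $b\notin\{0,a\}$, we have $F_a=F_0\le\sup F_a-\varepsilon$;*
- *on $\mathcal X_0$, we have $|F_a-F_0|\le A\varepsilon$ and $F_a\le\sup F_a-A^2m\varepsilon$.*

*Then every algorithm has regret at least $T\varepsilon/4$ under some $F_a$ with $a\in[m]$.*

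*Proof.* Stop the experiment when an arm of $\mathcal X_0$ is chosen for the $\lceil T/(A^2m)\rceil$th time, before its reward is seen. Let $P_a$ be the law of the stopped experiment under $F_a$. By the chain rule,
$$\frac1m\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{\varepsilon^2T}{2m}+\frac{A^2\varepsilon^2}2\cdot\frac T{A^2m}\le\frac1{16}.$$
Let $B_a$ be the event that $\mathcal X_a$ is pulled at least $T/2$ times in this experiment. Then $\sum_aP_0(B_a)\le2$. By Pinsker's inequality, some $a$ has $P_a(B_a)\le2/m+32^{-1/2}\le1/2$.

Outside $B_a$, either the experiment was stopped or at least $T/2$ pulls fell outside $\mathcal X_a$. In both cases the gaps of the pulled arms sum to at least $T\varepsilon/2$. ∎

The action sets will come from the following objects.

**Definition 2.** An *$(m,d,s,W)$-scheme* consists of a set $G$ of size $m$, at most $d$ partitions of $G$, a height $\alpha_v\ge0$ for each class $v$ of each partition, and functions $g_{a,j}:G\to\mathbb R$ for $a\in G$, such that:

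1. $g_{a,j}$ is constant on each class $v$ of the $j$th partition, with absolute value at most $\alpha_v$ there;
2. for each $a$, at most $s$ of the $g_{a,j}$ are nonzero, and $\sum_jg_{a,j}(b)=\mathbb 1\{a=b\}$ for all $b\in G$;
3. each partition has *width* $\sum_v\alpha_v^{1/\beta}\le W$.

**Lemma 2.** *If an $(m,d,s,W)$-scheme exists with $m\ge8$, then some $m$-point set $\mathcal X\subset[0,1]^d$ satisfies*
$$\mathcal R(\mathcal X,s)\ge c\min\{T,\ TW^{-\beta},\ \sqrt{mT}\}.$$

*Proof.* Let the $j$th partition have $N_j$ classes. Assign to them nonoverlapping subintervals of $[0,1]$, with centers $z_v$ and lengths
$$l_v=\frac{\alpha_v^{1/\beta}}{2W}+\frac1{2N_j}.\tag{2}$$
Let $x_b^{(j)}$ be the center assigned to the class of $b$. Fix a smooth $\phi:\mathbb R\to[0,1]$, compactly supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Put
$$f_{a,j}(u)=\varepsilon\sum_vg_{a,j}(v)\,\phi\big((u-z_v)/l_v\big).$$
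The summands have disjoint supports and heights at most $\varepsilon(2W)^\beta l_v^\beta$. Thus $f_{a,j}\in\mathcal H(\beta,L)$ when $\varepsilon\le cW^{-\beta}$. Moreover,
$$\sum_jf_{a,j}(x_b^{(j)})=\varepsilon\mathbb 1\{a=b\}.$$
Apply Lemma 1 to these functions, with $F_0=0$, $\mathcal X_b=\{x_b\}$ and $\varepsilon=c\min\{1,W^{-\beta},\sqrt{m/T}\}$. ∎

Two schemes have a *product*. It is obtained by taking products of their sets, of all pairs of their partitions, of their heights and of their functions. All four parameters multiply.

We use three elementary schemes.

- The partition of $[n]$ into singletons gives an $(n,1,1,n)$-scheme.
- The $n$ partitions $\{\{a\},[n]\setminus\{a\}\}$, with heights $1$ and $0$, give an $(n,n,1,1)$-scheme.
- For $n=2^k$, the identity $\mathbb 1\{a=b\}=n^{-1}\sum_j(-1)^{j\cdot(a+b)}$ on $\mathbb F_2^k$ gives an $(n,n,n,2n^{-1/\beta})$-scheme.

### 6.2. Proof of Theorem 1

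**Proposition 2.** *Let $\beta\ge1$, $q=\lfloor\beta\rfloor+1$ and $p=2^D$ with $D\ge2$. Put $d_0=(2qD+1)p$. There is a $(p^{2q-1},d_0,d_0,CD^Cp^{2q-2-q/\beta})$-scheme.*

*Proof.* Let $\mathbb F$ be the field with $p$ elements and let $U=\mathbb F^2$. Write $\delta_0$ for the indicator of zero. Define
$$Z=\{((z,0),\dots,(z,0)):z\in\mathbb F\}\subset U^q,\qquad G=U^q/Z.$$
For $\Phi:U^q\to\mathbb R$, put $\bar\Phi(u+Z)=\sum_{\zeta\in Z}\Phi(u+\zeta)$. This operation maps the indicator of zero on $U^q$ to that on $G$.

We shall write the indicator of zero as $\sum_j\Phi_j$, where $\Phi_j$ is invariant under a subgroup $H_j$. The $j$th partition consists of the cosets of the image of $H_j$ in $G$. We take $g_{a,j}(b)=\bar\Phi_j(b-a)$ and give every class the height $\|\bar\Phi_j\|_\infty$.

*First step: the decomposition.* For $i\in[q]$, $k\in[D]$ and $t\in\mathbb F$, choose independently a uniformly random $\mathbb F_2$-subspace $R^i_{k,t}\subset\mathbb F$ of codimension $k$. Put
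$$\mu_k=\frac{p2^{-k}-1}{p-1}\le2^{-k},\qquad\theta^i_{k,t}=\frac{\mathbb 1_{R^i_{k,t}}-\mu_k}{1-\mu_k}.$$
Each such function $\theta$ satisfies
$$\theta(0)=1,\qquad|\theta|\le1,\qquad\sum_{z\ne0}\theta(z)=0,\qquad\|\theta\|_2^2\le\|\theta\|_1\le2p2^{-k}.\tag{3}$$
For $(x,y)\in U$, define
$$V^i_k(x,y)=\frac1p\sum_{t\in\mathbb F}\theta^i_{k,t}(x+ty),\qquad V_0^i=0,\qquad E^i_k=\delta_0-V^i_k.$$
Then $|E_k^i|\le1$. Since $\theta^i_{D,t}=\delta_0$, we also have $E^i_D(x,y)=-p^{-1}\mathbb 1\{y\ne0\}$. Telescoping gives
$$\prod_i\delta_0(u_i)=\prod_iE^i_D(u_i)+\sum_{k=1}^D\sum_{i=1}^q(V^i_k-V^i_{k-1})(u_i)\prod_{l<i}E^l_k(u_l)\prod_{l>i}E^l_{k-1}(u_l).\tag{4}$$
Call the first product the remainder. Expand $V_k^i-V^i_{k-1}$ into its at most $2p$ summands, and call the resulting functions terms of level $k$. There are at most $d_0$ functions in all.

*Second step: a concentration bound.* Fix $g:\mathbb F\to\mathbb R$, $(x,y)\in U$, $k\ge1$ and $l\in[q]$. We claim that, with failure probability at most any prescribed power of $1/p$,
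$$\Big|\sum_zg(z)E^l_k(x+z,y)\Big|\le CD\Big\{\frac{\|g\|_2}{\sqrt{p2^k}}+\frac{\|g\|_1}p\Big\}.\tag{5}$$
The sum equals
$$-\frac1p\sum_t\ \sum_{z:(x+z,y)\ne0}g(z)\theta^l_{k,t}(x+z+ty).$$
Each included $z$ has $x+z+ty=0$ for at most one $t$. These pairs contribute at most $\|g\|_1/p$.

The variables $\theta^l_{k,t}(z)$ with $z\ne0$ have mean zero and variance $\mu_k/(1-\mu_k)\le2^{1-k}$. Distinct pairs have a common covariance, and the variables sum to zero. Their covariance matrix therefore has norm at most $2^{1-k}(p-1)/(p-2)\le2^{2-k}$.

The remaining inner sums are thus independent over $t$, centered, bounded by $\|g\|_1$, and of variance at most $2^{2-k}\|g\|_2^2$. Bernstein's inequality proves (5).

Taking $g=\delta_0$ and a union bound yields, with high probability,
$$\|E^l_k\|_\infty\le CD(p2^k)^{-1/2}\qquad\text{for all }l\text{ and all }k\ge1.\tag{6}$$

*Third step: the heights.* Let $\Phi$ be a term of level $k$ and index $i$. If $k=1$ and $i<q$, it contains the factor $E_0^q=\delta_0$. At most one point of a coset of $Z$ contributes to $\bar\Phi$, so
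$$\|\bar\Phi\|_\infty\le1/p.\tag{7}$$

In every other case, the $q-1$ factors $E$ have positive levels in $\{k-1,k\}$. Single out one of them and condition on the random subspaces with other upper indices. At a given point, $p\bar\Phi$ is, up to sign, a sum as in (5). The function $g$ is the product of a translate of one $\theta$ and $q-2$ factors $E$.

By (3) and (6), with $M=CD^{q-2}(p2^k)^{-(q-2)/2}$, we have
$$\|g\|_1\le CMp2^{-k},\qquad\|g\|_2\le CM(p2^{-k})^{1/2}.$$
Hence (5) gives
$$\|\bar\Phi\|_\infty\le CDM/(p2^k)\le CD^{q-1}(p2^k)^{-q/2}.\tag{8}$$
Only polynomially many instances of (5) are used, so one choice of subspaces satisfies them all.

*Fourth step: the widths.* A term of level $k$ is invariant under a subgroup $\{(x,y):x+ty\in R\}$ of the $i$th copy of $U$. This subgroup has size at least $p^22^{-k}$, and it meets $Z$ trivially because $q\ge2$. The partition therefore has at most $p^{2q-3}2^k$ classes.

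For (7), the width is at most $2p^{2q-3-1/\beta}\le2p^{2q-2-q/\beta}$, since $q-1\le\beta$. For (8), it is at most
$$CD^Cp^{2q-3}2^k(p2^k)^{-q/(2\beta)}.$$
Since $q\le2\beta$, this is largest at $k=D$, where it equals $CD^Cp^{2q-2-q/\beta}$.

Finally, split the remainder into $p$ equal parts. It is invariant under $(\mathbb F\times\{0\})^q$, which contains $Z$. Each part has $p^q$ classes and height $p^{-q}$, so its width is $p^{q-q/\beta}\le p^{2q-2-q/\beta}$. The total number of partitions is still at most $2qDp+p=d_0$. ∎

*Proof of Theorem 1.* Put $d'=\min\{d,T^{(2\beta-1)/(2\beta+1)}\}$ and $K=(d'T)^{1/(2\beta)}$. Then $d'K\le T$. Since $\beta\ge1$, the hypothesis on $d$ also holds for $d'$. It is equivalent to $K^{1/(2q-2)}\le d'$.

Take the largest $p=2^D$ with $d_0\le K^{1/(2q-2)}$, and then the largest power of two $n$ with $nd_0\le d'$. Multiply the scheme of Proposition 2 by the third elementary scheme. The product has at most $d$ partitions and $m=np^{2q-1}\le d'K$.

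Up to powers of $\log T$, we have $np\approx d'$ and $p^{2q-2}\approx K$. Consequently $m\approx d'K$ and
$$W^{-\beta}\approx np\cdot p^{(2q-2)(1/2-\beta)}\approx d'K^{1/2-\beta}=\sqrt{d'K/T}.$$
Lemma 2 gives the lower bound $\sqrt{d'KT}=(d'T)^{(2\beta+1)/(4\beta)}$, up to the same factors. This equals the minimum in the theorem. ∎

### 6.3. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Condition on the past at the start of an epoch, so that its design is fixed. Each pull multiplies $\det A$ by at least $1+\sigma^2$. Thus $n\log(1+\sigma^2)\le\Gamma$, and $\sigma^2\le2\Gamma/n$ whenever $n\ge\Gamma$.

For an active arm, write $\hat\mu(x)=\sum_tc_tY_t$. Then
$$\|c\|^2=\psi(x)^\top A^{-1}(A-I)A^{-1}\psi(x)\le\sigma^2.$$
The ridge bias is $|\psi(x)^\top A^{-1}\theta|\le\sigma$. The approximation error contributes at most $T^{-1/2}(1+\sqrt n\|c\|)\le T^{-1/2}+\sigma$.

By the sub-Gaussian tail bound, with probability at least $1-1/T$, every active arm in every completed epoch has $|\hat\mu-\mu|\le\Delta$. On this event an optimal arm survives, and all survivors have gap at most $4\Delta$.

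Summing over epochs gives $C\Gamma+C\sqrt{\Gamma T\log(|\mathcal Z|T)}$. This proves the claim if $\Gamma\le T$, and otherwise the claim is trivial. ∎

*Proof of Theorem 2.* We first reduce to finitely many arms. For each set of $s$ coordinates, take a grid of mesh $(sT)^{-1/\min(\beta,1)}$. Keep one point of $\mathcal X$ for every cell that its projection meets. Restricting to the resulting set $\mathcal Z$ costs at most $L$ in total regret, and
$$\log|\mathcal Z|\le\min\{\log|\mathcal X|,\ Cs\log(dT)\}.\tag{9}$$

Let $\Pi_lf_j$ be the piecewise Taylor approximation of degree $w(\beta)$ on the dyadic intervals of length $2^{-l}$, and let $\Pi_{-1}=0$. Its error is at most $L2^{-\beta l}$. Choose $l_1\le C\log(dT)$ with $sL2^{-\beta l_1}\le T^{-1/2}$.

On each interval of level $l$, the function $(\Pi_l-\Pi_{l-1})f_j$ is a polynomial. After the interval is rescaled to $[0,1]$, its monomial coefficients are at most $C2^{-\beta l}$.

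For every $j$ and $l\le l_1$, use these local monomials, multiplied by $B2^{l(1/2-\beta)}$, as features. Add the constant feature $2(1+sL)$, noting that $|f_0|\le1+sL$. The coefficients at one level have squared norm at most $Cs/B^2$. Hence $B^2=Cs(l_1+1)$ ensures $\|\theta\|\le1$.

Put $K=(sT)^{1/(2\beta)}$. The determinant in Proposition 1 is at most the product of the determinants of two diagonal blocks.

- The first block contains the constant and the levels with $2^l\le K$. It has dimension at most $CdK$ and log determinant at most $CdK\log(dT)$.
- For the other block, the inequality $\log\det(I+M)\le\operatorname{tr}M$ gives the bound $CTdB^2K^{1-2\beta}\le CdK\log(dT)$.

Thus $\Gamma\le CdK\log(dT)$. Proposition 1 and (9) complete the proof. ∎

### 6.4. Proof of Theorem 3

The decomposition (4) averages many partitions, so it uses many coordinates. To make it sparse, we add an auxiliary factor. For each pair of arms, it selects a bounded number of relevant partitions. A single coordinate can then record both the selected partition and the class in it.

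**Proposition 3.** *Fix $\beta>0$, $\eta>0$ and an integer $q\ge1$. Put $W_n=Cn^\eta\max\{1,n^{1-q/(2\beta)}\}$. For every $n\ge1$ there exist*

- *(A) an $(n^{q+1},Cn^q,C,W_n)$-scheme with at most $Cn^{1+\eta}$ classes per partition;*
- *(B) an $(n^{q+1},Cn,C,n^{q-1}W_n)$-scheme with at most $Cn^{q+\eta}$ classes per partition.*

*All heights are at most $C$, and $C$ depends only on $\beta$, $\eta$ and $q$.*

*Proof.* Assume $n\ge2$, the other case being trivial. Put
$$D=\lceil\log_4n\rceil,\qquad\rho=\lceil2Dn^{\eta/2}\rceil,\qquad\nu=\lceil4/\eta\rceil.$$

*First step: a tree of partitions.* Consider the complete binary tree of depth $D$. Write $|\tau|$ for the depth of a node and $\tau^-$ for its parent. At each leaf, let $h_\tau$ be the identity on $[n]$. At each other node, choose independently a uniformly random map $h_\tau:[n]\to[2^{|\tau|}\rho]$. Set
$$P_\tau(u,v)=\mathbb 1\{h_\tau(u)=h_\tau(v)\},\qquad I(u,v)=\mathbb 1\{u=v\}.$$
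For $u\ne v$, the quantity $\sum_\tau P_\tau(u,v)$ is a sum of independent indicators with mean $D/\rho$. It reaches $\nu$ with probability at most $(D/\rho)^\nu<n^{-2}$. We may therefore fix the maps so that
$$\sum_\tau P_\tau(u,v)\le\nu\qquad\text{for all }u\ne v.\tag{10}$$

Let $\partial_\tau=P_\tau-P_{\tau^-}$, where $P_{\tau^-}=0$ at the root. For *every* pair $(u,v)$, including $u=v$,
$$\#\{\tau:(I-P_\tau)(u,v)\ne0\}\le3\nu,\qquad\#\{\tau:\partial_\tau(u,v)\ne0\}\le3\nu.\tag{11}$$
Off the diagonal this follows from (10). On the diagonal, $I-P_\tau$ vanishes, and $\partial_\tau$ vanishes except at the root.

*Second step: the decomposition.* Put $E_{-1}=I$ and $E_k=I-2^{-k}\sum_{|\tau|=k}P_\tau$. Then
$$E_D=0,\qquad E_{k-1}-E_k=2^{-k}\sum_{|\tau|=k}\partial_\tau.$$
Let $G=[n]^{q+1}$, with elements $a=(a_0,\dots,a_q)$. Telescoping in positions $1,\dots,q$ gives
$$\mathbb 1\{a=b\}=\sum_{i=1}^q\sum_\tau\omega_{i,|\tau|}(a,b)\,\partial_\tau(a_i,b_i)\,I(a_0,b_0),\tag{12}$$
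where
$$\omega_{i,k}(a,b)=2^{-k}\prod_{1\le l<i}E_k(a_l,b_l)\prod_{i<l\le q}E_{k-1}(a_l,b_l).$$
The weight $\omega_{i,k}$ does not involve positions $0$ and $i$. By (10), it is $2^{-kq}$ times an integer of absolute value at most $(2\nu)^q$.

Now substitute into (12) the identity
$$\begin{aligned}\partial_\tau(a_i,b_i)I(a_0,b_0)={}&(I-P_\tau)(a_0,b_0)\,P_\tau(a_i,b_i)\\&-(I-P_\tau)(a_0,b_0)\,P_{\tau^-}(a_i,b_i)\\&+\partial_\tau(a_i,b_i)\,P_\tau(a_0,b_0).\end{aligned}$$
This writes $\mathbb 1\{a=b\}$ as a sum of $3q$ expressions of the form
$$\sum_\tau\omega_{i,|\tau|}(a,b)\,S_\tau(a_e,b_e)\,P_{\tau'}(a_{e'},b_{e'}).\tag{13}$$
Here $\{e,e'\}=\{0,i\}$, the node $\tau'$ is $\tau$ or $\tau^-$, and $S_\tau\in\{0,\pm1\}$. The root is omitted when $\tau'=\tau^-$.

By (11), for given $(a_e,b_e)$, at most $3\nu$ nodes have $S_\tau\ne0$. Order the nodes and split (13) into $3\nu$ *pieces*. The $r$th piece is the summand of the $r$th such node, or zero if there is none. There are $9q\nu$ pieces in all.

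*Third step: scheme (A).* Create one partition for each piece and each value of $(a_l)_{l\ne e'}$. This gives $9q\nu n^q$ partitions. Given this index, a point $b$ determines the selected node $\tau$ and the number $\omega_{i,|\tau|}S_\tau$.

If no node is selected, place $b$ in a class of height zero. Otherwise, label $b$ by
$$\big(k=|\tau|,\ \ \omega_{i,k}S_\tau,\ \ \text{the map }h_{\tau'},\ \ \text{the value }h_{\tau'}(b_{e'})\big),$$
and give this class the height $(2\nu)^q2^{-kq}$.

For an arm $a$, let $g_{a,j}$ be the piece if the index of partition $j$ agrees with $a$, and zero otherwise. It is constant on classes, and at most $9q\nu$ of these functions are nonzero.

There are at most $C4^k\rho$ labels of depth $k$. For $k<D$, there are at most $2^k$ maps, each with at most $2^k\rho$ values. For $k=D$, the same count applies to the parents, while all leaves share one map with $n\le4^D$ values.

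Hence there are at most $Cn\rho$ classes, and the width is at most
$$C\rho\sum_{k=0}^D4^k2^{-kq/\beta}\le CD\rho\max\{1,n^{1-q/(2\beta)}\}\le W_n.$$

*Fourth step: scheme (B).* Index the partitions by the piece and by $a_e$ alone. In the label, replace $\omega_{i,k}S_\tau$ by $S_\tau$ together with $(b_l)_{l\notin\{0,i\}}$. For a fixed $a$, the label again determines the value of the piece. The bounds on the number of classes and on the width are multiplied by $n^{q-1}$. ∎

*Proof of Theorem 3.* Take $\eta=\delta/\beta$ and apply Lemma 2 to the following schemes. Integer parameters are rounded down, which affects only constants. In each case $m\le T$, and the sparsity depends only on $\beta$ and $\delta$.

(i) Put
$$b=\min(\beta,1/2),\quad K_1=(T/d)^{\frac1{2\beta+1}},\quad n=\min(d,K_1),\quad K=K_1n^{\frac{2b}{2\beta+1}}.$$
Then $n\le K\le T/d$. Take (A) with $q=1$ and parameter $cn$. Multiply it by the first two elementary schemes, with sizes of orders $K/n$ and $d/n$ respectively. If $cn<1$, omit (A).

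The product has at most $d$ partitions, size $m\asymp dK$, and width $W\le CT^\eta Kn^{-b/\beta}$. Since $K^{-\beta}n^b=\sqrt{dK/T}$, the regret is at least
$$cT^{-\delta}\sqrt{dKT}=cT^{-\delta}r_1n^{b/(2\beta+1)}.$$

(ii) Put $m_*=(d^{2\beta}T)^{1/(2\beta+\gamma)}=r_\gamma^2/T$. The hypothesis on $d$ is equivalent to $m_*^\gamma\le d\le m_*^{1-\gamma}$, and it implies $m_*\le T$. Choose real numbers $n_1,n_2\ge1$ with
$$n_1n_2=m_*^\gamma,\qquad n_1^qn_2=d.$$
Multiply (A) with parameter $n_1$ by (B) with parameter $n_2$. Reduce the larger parameter by a constant factor so that there are at most $d$ partitions.

Then $m\asymp m_*$, and each partition has at most $CT^\eta m_*/d$ classes. Since $q\le2\beta$,
$$W\le CT^\eta(m_*/d)\,m_*^{-(1-\gamma)/(2\beta)}.$$
It follows that $W^{-\beta}\ge cT^{-\delta}\sqrt{m_*/T}$, as required.

(iii) Take (A) with $q=\lceil2\beta\rceil$ and $n=cT^{1/(q+1)}$. It has at most $T^{q/(q+1)}\le d$ partitions, size $m\asymp T$, and width $W\le CT^\eta$. ∎

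### 6.5. Proof of Theorem 4

*Lower bound.* Take the simplex $\{x\ge0:\sum_jx^{(j)}\le1\}$, and put $K=\lceil(T/d)^{1/(2\beta+1)}\rceil$. In each coordinate, place $K$ disjoint smooth bumps of height $\varepsilon=cK^{-\beta}$ in $(1/2,1)$. At most one coordinate of an arm exceeds $1/2$, so these $m=dK$ functions have disjoint supports on the simplex. Lemma 1 gives regret at least $T\varepsilon/4\ge cr_1$.

*Upper bound.* Restrict to the set $\mathcal Z$ in (9), and fix $z\in\mathcal X$. Put $h=(d/T)^{1/(2\beta+1)}$ and $\lambda=\sqrt{2\log T}$. When Algorithm 1 requests $x$, draw $\zeta\sim N(0,1)$ and pull
$$z+e^{-h\max(\zeta+\lambda,0)}(x-z)\in\mathcal X.$$
The resulting mean $\mu(x)$ lies in $[0,1]$ and is within $C(h\lambda)^\beta$ of $f(x)$. The noise satisfies the condition of Proposition 1.

Extend each $f_j$ to $\mathbb R$ by its values at the endpoints. Since $\mathbb P(\zeta<-\lambda)\le1/T$, the mean $\mu(x)$ is within $C/T$ of $f_0+\sum_jG_j(x^{(j)})$, where
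$$G_j(u)=\mathbb Ef_j\big(z^{(j)}+e^{-h(\zeta+\lambda)}(u-z^{(j)})\big).$$

For $|u-z^{(j)}|\le T^{-1/\beta}$, the function $G_j$ is within $C/T$ of the constant $f_j(z^{(j)})$. Elsewhere, write $u=z^{(j)}\pm e^{hv}$. The range of $v$ is covered by $Ch^{-1}\log T$ unit intervals.

As a function of $v$, $G_j$ is the convolution of a function bounded by $L$ with the standard normal density $\varphi$. Its $r$th derivative is therefore at most $L\|\varphi^{(r)}\|_1\le L\sqrt{r!}$. On each unit interval, a Taylor polynomial of degree $C\log T$ approximates it within $1/T$, and its coefficients are bounded by $L$.

Thus $\mu$ is within $C/T\le T^{-1/2}$ of a combination of $N\le Cdh^{-1}\log^2T$ known features. The features are bounded by $1$ and the coefficients by $C$. After the features are multiplied by $C\sqrt N$, Proposition 1 applies with $\Gamma\le CN\log T$.

The regret is at most $C(\log T)^C\{Th^\beta+\sqrt{dT/h}\}$, and both terms in braces equal $r_1$. ∎

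### 6.6. Proof of Theorem 5

Use the scheme from the proof of Theorem 3(ii), now with $\eta=\min\{\delta/7,\delta/\beta\}$. Put $k=\lceil1/\eta\rceil$, and adjust the constants so that $2k$ coordinates remain unused.

Let $x_b$ and $f_{a,j}$ be as in Lemma 2, with $\varepsilon=c\min\{W^{-\beta},\sqrt{m/T}\}$, and write $f^a=\sum_jf_{a,j}$. The heights and the sparsity are bounded, so $|f^a|\le A\varepsilon$ everywhere for a constant $A\ge1$. By (2), every interval has length at least
$$l=cT^{-\eta}d/m.$$

Put $M=\lceil m^{1/k}\rceil\le2T^\eta$, and choose distinct points $y_b\in\{1/M,\dots,1\}^k$. Let $\mathcal X$ be the convex hull of the points $(x_b,y_b,y_b^2)$, where the square is taken coordinatewise. On a convex combination $(x,y,w)$ with weights $\pi_b$, the additive function
$$Q=\sum_{i=1}^k\big\{w^{(i)}-(y^{(i)})^2\big\}$$
satisfies
$$Q=\frac12\sum_{b,b'}\pi_b\pi_{b'}\|y_b-y_{b'}\|^2\ge\frac{1-\max_b\pi_b}{2M^2}.\tag{14}$$

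Set $F_0=1/2-c_1Q$ and $F_a=F_0+f^a$, with $c_1>0$ a small constant. The additional hypothesis gives
$$m\varepsilon\le m^{3/2}T^{-1/2}\le CT^{-\delta/2}d/m.\tag{15}$$
In particular $\varepsilon\to0$, so every $F_a$ satisfies Assumptions 1 and 2 with bounded sparsity. Also $\sup F_a\ge1/2+\varepsilon$.

Let $\mathcal X_b$ consist of the points with $\|x-x_b\|_\infty\le l/4$. Since $\phi=1$ on $[-1/4,1/4]$, we have $f^a=\varepsilon\mathbb 1\{a=b\}$ on $\mathcal X_b$. These sets are therefore disjoint, and the first two conditions of Lemma 1 hold.

On the remaining set $\mathcal X_0$, we have $1-\max_b\pi_b>l/4$. By (14), $c_1Q\ge cT^{-3\eta}d/m$ there. Since $3\eta<\delta/2$, inequality (15) shows that this exceeds $A^2m\varepsilon+A\varepsilon$ for large $T$. The third condition follows, and Lemma 1 gives regret at least $T\varepsilon/4\ge cT^{-\delta}r_\gamma$. ∎
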